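# The Grassmann–Rayleigh Quotient Iteration Converges Cubically When the Residual Is Below Half the Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmann–Rayleigh quotient iteration for a symmetric matrix $A$ is known to converge cubically in an unspecified neighborhood of each spectral invariant subspace. We prove that, with singular steps defined by their natural limit, it converges cubically whenever the spectral norm of the initial residual is less than half the smallest distance between distinct eigenvalues of $A$. The limit need not be spectral, and the threshold is optimal for every nonscalar $A$ and every block size $1\le p<n$. We also give explicit, dimension-free balls of convergence around invariant subspaces. The main tool is a lower bound for the solution of a nearly singular Sylvester equation.

**Key words.** Rayleigh quotient iteration, invariant subspace, basin of attraction, Sylvester equation

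**AMS subject classification.** 65F15

## 1. Introduction

The classical Rayleigh quotient iteration (RQI) for a symmetric matrix has two basic properties: it is locally cubically convergent, and its residual norms never increase. The second property underlies the convergence theorem of Parlett and Kahan [14].

A version of the RQI for $p$-dimensional subspaces was studied by Smit [15] and by Absil, Mahony, Sepulchre, and Van Dooren [1], who named it the Grassmann–Rayleigh quotient iteration (GRQI). The main result of [1], Theorem 5.1 there, gives local cubic convergence to an invariant subspace $\mathcal V$ that is *spectral*, meaning that $A|_{\mathcal V}$ and $A|_{\mathcal V_\perp}$ share no eigenvalue. The neighborhood is not quantified, and the estimate contains a factor $\sqrt p$. It is also observed in [1] that close eigenvalues inside $\mathcal V$ can shrink the basin of attraction, and that the residuals can increase when $p>1$. The later work [2] compares the global behavior of the GRQI with that of other methods and proposes heuristics to improve it, while [3] extends the local theorem to a two-sided iteration.

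In the present paper we find explicit regions of convergence for the GRQI. Throughout, $A$ is a real symmetric $n\times n$ matrix with distinct eigenvalues $\lambda_1<\dots<\lambda_m$, $m\ge2$, of arbitrary multiplicities. The orthogonal projectors on the eigenspaces are $P_1,\dots,P_m$, and

$$\delta=\min_i(\lambda_{i+1}-\lambda_i),\qquad L=\lambda_m-\lambda_1 .$$

We fix $1\le p<n$ and write $\|\cdot\|$ for the spectral norm.

**Algorithm 1.1 (GRQI).** *Given a $p$-dimensional subspace $\mathcal X_k$, obtain $\mathcal X_{k+1}$ as follows.*

1. *Choose an orthonormal basis $X=(x_1|\cdots|x_p)$ of $\mathcal X_k$ with $B:=X^TAX=\operatorname{diag}(\rho_1,\dots,\rho_p)$.*
2. *If $\rho_j$ is not an eigenvalue of $A$, set $z_j=(A-\rho_jI)^{-1}x_j$. If $\rho_j=\lambda_i$, set $z_j=P_ix_j$.*
3. *Set $\mathcal X_{k+1}=\operatorname{span}(z_1,\dots,z_p)$.*

The step is *defined* if the $z_j$ are linearly independent. Its result does not depend on the choice of the Ritz vectors $x_j$. When no Ritz value $\rho_j$ is an eigenvalue of $A$, step 2 solves the Sylvester equation $AZ-ZB=X$ of [1]. In the singular case, [1] suggests perturbing the shifts slightly. Our rule is the limit of that remedy (see section 3).

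The residual of $\mathcal X_k$ is $R_k=AX-XB$. Its norm $r_k=\|R_k\|$ is the same for all orthonormal bases. We prove the following.

- If $r_0<\delta/2$, all steps are defined, the $r_k$ never increase, and the iterates converge cubically to an invariant subspace. Its eigenvalues are those nearest to the initial Ritz values (Theorem 5.1). For every $A$ and $p$ there is a 2-cycle with residual norm exactly $\delta/2$.
- Let $\theta_0$ be the largest principal angle between $\mathcal X_0$ and any invariant subspace $\mathcal V$. If $L\sin\theta_0\tan\theta_0<\delta/2$, the iterates converge cubically to an invariant subspace with the same eigenvalues as $\mathcal V$ (Theorem 5.3(i)).
- If $\mathcal V$ is spectral, the iterates converge cubically to $\mathcal V$ as soon as $L\sin^2\theta_0<d/2$. Here $d$ is the least distance from an eigenvalue of $A|_{\mathcal V}$ to a different eigenvalue of $A$ (Theorem 5.3(ii)). No larger universal constant can replace $1/2$.

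Section 2 treats one step of the classical RQI. Section 3 introduces a basis of the next iterate that remains meaningful at singular steps. The Sylvester bound is proved in section 4 and the convergence theorems in section 5. Section 6 concerns optimality, section 7 compares the results with earlier work, and section 8 concludes.

## 2. One Step of the Classical RQI

Let $v_1,v_2$ be unit eigenvectors with eigenvalues $\lambda$ and $\lambda+\delta$, and let $x=v_1\cos\varphi+v_2\sin\varphi$ with $|\varphi|\le\pi/4$. The residual norm of $x$ is $r=\delta|\sin\varphi\cos\varphi|$. A well-known computation [1, section 2] gives the first of the following formulas for the next iterate, and the second follows from it:

$$\tan\varphi_+=-\tan^3\varphi,\qquad r_+=\frac{r^3}{\delta^2-3r^2}. \tag{2.1}$$

The next lemma compares a general step with this example.

**Lemma 2.1.** *Let $\|x\|=1$, $\rho=x^TAx$, and $s=\|Ax-\rho x\|<\delta/2$. Then $\rho$ has a unique nearest eigenvalue $\lambda_i$, the distance $t=|\rho-\lambda_i|$ satisfies*

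$$t<\delta/2,\qquad t(\delta-t)\le s^2, \tag{2.2}$$

*and $P_ix\ne0$. The vector $z$ obtained from $(\rho,x)$ in step 2 of Algorithm 1.1 satisfies*

$$\sin\angle(x,z)\le \frac{s}{\sqrt{\delta^2-3s^2}}. \tag{2.3}$$

*Proof.* Some eigenvalue lies within $s$ of $\rho$. Hence $t<\delta/2$, and $\lambda_i$ is unique. Assume $\rho\ge\lambda_i$, the other case being symmetric. As $(\lambda_i,\lambda_i+\delta)$ contains no eigenvalue,

$$0\le x^T(A-\lambda_iI)(A-(\lambda_i+\delta)I)x=s^2-t(\delta-t).$$

This is Temple's inequality, and it proves (2.2).

Write $s=\delta\sin\varphi\cos\varphi$ with $0\le\varphi<\pi/4$. Then (2.2) gives $t\le\delta\sin^2\varphi$, so

$$\delta^2\|(I-P_i)x\|^2\le\|(A-\lambda_iI)x\|^2=s^2+t^2\le\delta^2\sin^2\varphi .$$

Thus $P_ix\neq0$ and $\angle(x,P_ix)\le\varphi$. The vector $z$ is a nonzero multiple of

$$y=P_ix+\sum_{l\ne i}\frac{\lambda_i-\rho}{\lambda_l-\rho}P_lx .$$

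The coefficients in the sum have modulus at most $t/(\delta-t)\le\tan^2\varphi$. Therefore

$$\angle(x,y)\le\varphi+\arctan(\tan^3\varphi)<\pi/2.$$

The tangent of this upper bound is $\tan\varphi/(1-\tan^2\varphi)=s/\sqrt{\delta^2-4s^2}$, which gives (2.3). ∎

## 3. Angles, Residuals, and a Scaled Basis

Let $\mathcal X$ be a $p$-dimensional subspace with orthonormal basis $X$, and put

$$\Pi=XX^T,\qquad B=X^TAX,\qquad R=AX-XB,\qquad r=\|R\|.$$

A subscript $+$ refers to the next iterate. If $V$ is an orthonormal basis of another $p$-dimensional subspace $\mathcal V$, and $\theta$ is the largest principal angle between $\mathcal X$ and $\mathcal V$, then

$$\operatorname{dist}(\mathcal X,\mathcal V):=\|\Pi-VV^T\|=\|(I-VV^T)X\|=\sin\theta,\qquad \sigma_{\min}(V^TX)=\cos\theta .$$

We first record a standard estimate.

**Lemma 3.1.** *If $\mathcal V$ is invariant, then $r\le(\|A|_{\mathcal V}\|+\|A|_{\mathcal V_\perp}\|)\sin\theta$ and $r\le L\sin\theta$. If moreover $\theta\le\pi/4$, then $r\le L\sin\theta\cos\theta$.*

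*Proof.* We have $r=\max|u^TAx|$ over unit vectors $x\in\mathcal X$ and $u\perp\mathcal X$. The angles $a=\angle(x,\mathcal V)$ and $b=\angle(u,\mathcal V_\perp)$ are at most $\theta$, and

$$|u^TAx|\le\|A|_{\mathcal V}\|\sin b\cos a+\|A|_{\mathcal V_\perp}\|\cos b\sin a .$$

This gives the first bound. A shift of $A$ does not change $r$, so we may assume $\|A\|=L/2$. The right side is then at most $(L/2)\sin(a+b)$, and the other two bounds follow. ∎

Call $\mathcal X$ *admissible* if

- each Ritz value $\rho$ has a unique nearest eigenvalue $\ell(\rho)$ of $A$, and
- $P_iXv\ne0$ whenever $Bv=\lambda_iv$ and $v\ne0$.

The multiset $\{\ell(\rho_1),\dots,\ell(\rho_p)\}$ is then called the *type* of $\mathcal X$. For admissible $\mathcal X$, define

$$N=\ell(B)-B,\qquad Y=\sum_iP_iXf_i(B),\qquad f_i(\rho)=\begin{cases}1,&\lambda_i=\ell(\rho),\\[2pt] \dfrac{\ell(\rho)-\rho}{\lambda_i-\rho},&\lambda_i\ne\ell(\rho).\end{cases}$$

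When $B$ is diagonal, the columns of $Y$ are nonzero multiples of the $z_j$. Hence $Y$ spans $\mathcal X_+$. Moreover,

$$AY-YB=XN. \tag{3.1}$$

For small $\tau\ne0$, the equation $AZ_\tau-Z_\tau(B+\tau I)=X$ has the unique solution $Z_\tau=\sum_iP_iX((\lambda_i-\tau)I-B)^{-1}$. Consequently

$$Z_\tau(N-\tau I)\to Y\qquad(\tau\to0). \tag{3.2}$$

Thus, when $Y$ has full rank, $\mathcal X_+$ is the limit of the iterates obtained with the perturbed shifts $\rho_j+\tau$.

Part (ii) of the next lemma is a block form of Kahan's residual argument [14].

**Lemma 3.2.** *Let $\mathcal X$ be admissible, and suppose that*

$$\|Nv\|\le\omega\|Yv\|\quad\text{for all }v\in\mathbb R^p. \tag{3.3}$$

(i) *The step from $\mathcal X$ is defined.*

(ii) *$r_+\le\omega\|(I-\Pi_+)X\|\le\omega$, and $\|R_+\|_F\le\omega\|(I-\Pi_+)X\|_F$.*

(iii) *If $\omega<\delta/2$, then $\mathcal X_+$ is admissible and has the same type as $\mathcal X$.*

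*Proof.* (i) If $Yv=0$, then $Nv=0$, so $v=\sum_iv_i$ with $Bv_i=\lambda_iv_i$. Now $0=Yv=\sum_iP_iXv_i$. Each term of this orthogonal sum vanishes, and admissibility gives $v=0$.

(ii) Choose $T$ so that $X_+=YT$ is orthonormal. By (3.3) and (3.1),

$$\|NT\|\le\omega,\qquad AX_+-X_+T^{-1}BT=XNT .$$

Multiplying the identity by $I-\Pi_+$ gives $R_+=(I-\Pi_+)XNT$.

(iii) Admissibility follows from $r_+<\delta/2$ and Lemma 2.1. For $0\le h\le1$, the matrix $B_h=(1-h)B_++hT^{-1}BT$ satisfies $\|AX_+-X_+B_h\|\le\omega$. Applying this to a unit eigenvector, possibly complex, shows that every eigenvalue of $B_h$ is within $\omega$ of some $\lambda_i$. The closed discs of radius $\omega$ about the $\lambda_i$ are disjoint. By continuity, the number of eigenvalues of $B_h$ in each disc does not depend on $h$. ∎

By (3.2), condition (3.3) holds with a given $\omega>0$ if $\liminf_{\tau\to0}\sigma_{\min}(Z_\tau)\ge1/\omega$. We therefore need a lower bound for the solution of a Sylvester equation.

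## 4. A Lower Bound for Solutions of Sylvester Equations

We write $\succeq$ for the positive semidefinite order, and $[D,S]=DS-SD$.

**Theorem 4.1.** *Let $D$ and $G$ be symmetric, possibly of different sizes. Suppose that the distinct eigenvalues $\mu_i$ of $D$ are at least $\gamma$ apart, and let $Q_i$ be the corresponding orthogonal projectors. Let*

$$DZ-ZG=C,\qquad DC-CG=F .$$

*Let $0<e\le\gamma/2$ and $\xi=4e^2/\gamma^2$. If $2e^2CC^T-FF^T\succeq\beta e^4I$, then*

$$ZZ^T\succeq\xi\beta I+(1-\xi)\sum_iQ_iZZ^TQ_i\succeq\beta I. \tag{4.1}$$

*Proof.* The two equations give

$$[D,ZZ^T]=CZ^T-ZC^T,\qquad [D,[D,ZZ^T]]=FZ^T+ZF^T-2CC^T .$$

Put $S=ZZ^T-\beta I$ and $H=S-e^{-2}[D,[D,S]]$. Completing the square, we find

$$H=(Z-e^{-2}F)(Z-e^{-2}F)^T+\left(2e^{-2}CC^T-e^{-4}FF^T-\beta I\right)\succeq0 .$$

Since $Q_iHQ_j=(1-(\mu_i-\mu_j)^2/e^2)\,Q_iSQ_j$, we can recover $S$ from $H$:

$$S=\sum_{i,j}M_{ij}Q_iHQ_j,\qquad M_{ij}=\frac{1}{1-(\mu_i-\mu_j)^2/e^2}.$$

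The symmetric matrix $M$ has unit diagonal, and the separation of the $\mu_i$ gives

$$\sum_{j\ne i}|M_{ij}|\le2\sum_{k\ge1}\frac{\xi}{4k^2-\xi}\le2\xi\sum_{k\ge1}\frac1{4k^2-1}=\xi .$$

So $M-(1-\xi)I$ is diagonally dominant, hence positive semidefinite. Write it as $\sum_lc_lc_l^T$, and let $T_l=\sum_i(c_l)_iQ_i$. Then

$$S-(1-\xi)\sum_iQ_iHQ_i=\sum_lT_lHT_l\succeq0 .$$

Finally, $Q_iSQ_i=Q_iHQ_i\succeq0$. Thus $S\succeq(1-\xi)\sum_iQ_iSQ_i\succeq0$, which is (4.1). ∎

The kernel $M$ and the telescoping sum are those of Ingham's proof of his inequality for exponential sums [12].

**Remark 4.2.** Taking $C=I$ and $e=\|E\|$ shows that

$$DZ-Z(D-E)=I,\quad 0<\|E\|\le\gamma/2\qquad\Longrightarrow\qquad\|Z^{-1}\|\le\|E\| .$$

Lemma 5.3 of [1] gives $\|Z^{-1}\|\le(1+o(1))\|E\|$ as $E\to0$. In the spectral norm the error term can therefore be dropped, on an explicit range that does not depend on the dimension.

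## 5. Convergence of the GRQI

### 5.1. Convergence from a Small Residual

For $0\le\varepsilon\le1$, define

$$\psi(\varepsilon)=\varepsilon^2+4(1-\varepsilon^2)^2,\qquad q(\varepsilon)=\frac{\varepsilon^2}{\sqrt{(4-3\varepsilon^2)\,\psi(\varepsilon)}} .$$

With $y=1-\varepsilon^2$, the expression under the root is $1+2y+y^2+12y^3$. Hence $q(\varepsilon)\le\varepsilon^2$.

**Theorem 5.1 (residual criterion).** *Suppose that $r_0<\delta/2$. Then every step of Algorithm 1.1 is defined, and for all $k\ge0$,*

$$r_{k+1}\le\min\{r_k,\;5r_k^3/\delta^2\},\qquad \|R_{k+1}\|_F\le q(2r_k/\delta)\,\|R_k\|_F. \tag{5.1}$$

*The iterates converge to an invariant subspace $\mathcal X_\infty$, and for all $k\geq 0$,*

$$\operatorname{dist}(\mathcal X_{k+1},\mathcal X_\infty)\le40\,(r_k/\delta)^3\le40\,(L/\delta)^3\operatorname{dist}(\mathcal X_k,\mathcal X_\infty)^3. \tag{5.2}$$

*The eigenvalues of $A|_{\mathcal X_\infty}$, counted with multiplicity, are the eigenvalues of $A$ nearest to the $p$ Ritz values of $\mathcal X_0$.*

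The proof rests on the following lemma.

**Lemma 5.2.** *If $0<r<\delta/2$ and $\varepsilon=2r/\delta$, then $\mathcal X$ is admissible and (3.3) holds with $\omega=r\varepsilon/\sqrt{\psi(\varepsilon)}$.*

*Proof.* Every unit Ritz vector has residual norm at most $r$, so $\mathcal X$ is admissible by Lemma 2.1. Put

$$G=\Pi A\Pi+(I-\Pi)A(I-\Pi),\qquad E=A-G=RX^T+XR^T .$$

Then $G$ commutes with $\Pi$, and

$$GX=XB,\qquad \Pi E=E(I-\Pi),\qquad \|E\|=\|[A,\Pi]\|=r.$$

For small $\tau\ne0$, let $\hat Z$ be the $n\times n$ solution of $A\hat Z-\hat Z(G+\tau I)=I$. Then $Z_\tau=\hat ZX$, and so $\sigma_{\min}(Z_\tau)\ge\sigma_{\min}(\hat Z)$. Theorem 4.1 applies with $C=I$, $F=E-\tau I$, $e=r+|\tau|$, $\gamma=\delta$, and $\beta=e^{-2}$. It gives

$$\hat Z\hat Z^T\succeq\frac4{\delta^2}I+\Big(1-\frac{4e^2}{\delta^2}\Big)\sum_iP_i\hat Z\hat Z^TP_i. \tag{5.3}$$

We now bound the diagonal blocks in (5.3). Fix $i$, and let $\mathcal E$ be the range of $P_i$. On $\mathcal E$ consider the commuting positive semidefinite operators $K=P_i\Pi|_{\mathcal E}$ and $J=I-K$. For $u\in\mathcal E$,

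$$u^TKJu=\|(I-P_i)\Pi u\|^2\le\delta^{-2}\|(A-\lambda_iI)\Pi u\|^2=\delta^{-2}\|[A,\Pi]u\|^2 .$$

Therefore

$$KJ\preceq(r^2/\delta^2)I. \tag{5.4}$$

Also $(\lambda_iI-G)u=Eu$, and hence

$$(\lambda_iI-G)\Pi u=E(I-\Pi)u,\qquad(\lambda_iI-G)(I-\Pi)u=E\Pi u. \tag{5.5}$$

Let $w\in\mathcal E$ be a unit vector, and set

$$c=\delta^2/r^4,\qquad b=c\left(\Pi K^2w+(I-\Pi)J^2w\right).$$

Then $w^Tb=c\,w^T(K^3+J^3)w$. By (5.5) and (5.4),

$$\|(\lambda_iI-G)b\|^2\le c^2r^2\|(I-\Pi)K^2w+\Pi J^2w\|^2=c^2r^2\,w^TKJ(K^3+J^3)w\le w^Tb .$$

The vector $y=\hat Z^Tw$ satisfies $((\lambda_i-\tau)I-G)y=w$. Expanding $\|y-((\lambda_i-\tau)I-G)b\|^2\ge0$, we obtain

$$\|y\|^2\ge2w^Tb-\|((\lambda_i-\tau)I-G)b\|^2\ge w^Tb-O(|\tau|),$$

uniformly in $w$. Since $K^3+J^3=I-3KJ$, inequality (5.4) gives $w^Tb\ge(\delta^2-3r^2)/r^4$. Substitution in (5.3) yields

$$\liminf_{\tau\to0}\sigma_{\min}(Z_\tau)^2\ge\frac4{\delta^2}+(1-\varepsilon^2)\frac{\delta^2-3r^2}{r^4}=\frac{\psi(\varepsilon)}{r^2\varepsilon^2}.$$

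The claim now follows from (3.2). ∎

*Proof of Theorem 5.1.* An invariant subspace is a fixed point, so consider a step with $0<r<\delta/2$. Let $\varepsilon$ and $\omega$ be as in Lemma 5.2. Since $\psi(\varepsilon)>\varepsilon^2$, we have $\omega<r$. By Lemma 3.2, the step is defined, it preserves the type, and $r_+<r$. By induction, all steps are defined and all iterates have the same type.

Take the Ritz vectors as the columns of $X$. Since $z_j\in\mathcal X_+$, applying (2.3) to each column gives

$$\|(I-\Pi_+)X\|_F\le\frac{\|R\|_F}{\sqrt{\delta^2-3r^2}} .$$

Together with Lemma 3.2(ii), this proves $\|R_+\|_F\le q(\varepsilon)\|R\|_F$.

For the spectral norm, let $s=\operatorname{dist}(\mathcal X,\mathcal X_+)=\|(I-\Pi_+)X\|$, so that $r_+\le\omega s$. We show that

$$s\le2\varepsilon,\qquad r_+\le\tfrac54\varepsilon^2r=5r^3/\delta^2. \tag{5.6}$$

Suppose first that $\varepsilon^2\ge1/3$. Then $s\le1\le2\varepsilon$. With $x=\varepsilon^2$ we have $\varepsilon^2\psi(\varepsilon)=4x^3-7x^2+4x$. This cubic has critical points $1/2$ and $2/3$, and its minimum on $[1/3,1]$ is $19/27$. Hence $r_+\le\omega\le\sqrt{27/19}\,\varepsilon^2r\le\frac54\varepsilon^2r$.

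Suppose next that $\varepsilon^2<1/3$. By (2.2), every Ritz value satisfies $|\rho-\ell(\rho)|<\delta/10$. Since $P_iR=P_iX(\lambda_iI-B)$, we have

$$P_i(X-Y)=P_iR\,\phi_i(B),$$

where $\phi_i(\rho)=(\lambda_i-\ell(\rho))/(\lambda_i-\rho)^2$ if $\lambda_i\ne\ell(\rho)$, and $\phi_i(\rho)=0$ otherwise. Using $|\lambda_i-\rho|\ge0.9\,|\lambda_i-\ell(\rho)|$, we get for every unit vector $v$

$$\|(X-Y)v\|^2\le r^2\sum_i\|\phi_i(B)v\|^2\le r^2\max_j\sum_i\phi_i(\rho_j)^2\le\frac{r^2}{0.9^4\,\delta^2}\cdot\frac{\pi^2}3 .$$

Thus $s\le\|X-Y\|\le1.2\,\varepsilon$. Also $\psi(\varepsilon)\ge16/9$, so $r_+\le\frac34r\varepsilon\cdot1.2\,\varepsilon=0.9\,\varepsilon^2r$. This proves (5.6), and with it (5.1).

Since $q(2r_k/\delta)\le(2r_0/\delta)^2<1$, the residuals tend to zero at least geometrically. By (5.6), $\operatorname{dist}(\mathcal X_j,\mathcal X_{j+1})\le4r_j/\delta$. The iterates therefore converge to a subspace $\mathcal X_\infty$ with zero residual. By continuity of the Ritz values, its eigenvalues are given by the common type of the iterates.

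If $r_k^2\le\delta^2/10$, then (5.1) gives $r_{j+1}\le r_j/2$ for $j\ge k$, and so

$$\operatorname{dist}(\mathcal X_{k+1},\mathcal X_\infty)\le8r_{k+1}/\delta\le40(r_k/\delta)^3.$$

Otherwise $40(r_k/\delta)^3>1$, and the first inequality in (5.2) is trivial. The second follows from Lemma 3.1. ∎

### 5.2. Convergence from a Small Angle

By Lemma 3.1, Theorem 5.1 applies within distance $\delta/(2L)$ of any invariant subspace. We now enlarge this radius to the order of $\sqrt{\delta/L}$. For spectral subspaces we also remove the dependence on the gaps inside $A|_{\mathcal V_\perp}$.

Let $\mathcal V$ be a $p$-dimensional invariant subspace. Choose orthonormal bases $V$ and $V_\perp$ of $\mathcal V$ and $\mathcal V_\perp$, and put $\Lambda=V^TAV$ and $\Lambda_\perp=V_\perp^TAV_\perp$. Let $d$ be the least distance from an eigenvalue of $\Lambda$ to a different eigenvalue of $A$. Then $\delta\le d\le L$.

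If $\mathcal V$ is spectral, let $g\ge d$ be the distance between the spectra of $\Lambda$ and $\Lambda_\perp$. Put $\kappa=1$ if the convex hull of one of these spectra does not meet the other spectrum, and $\kappa=\pi/2$ otherwise.

**Theorem 5.3 (angle criterion).** *Let $\theta_k$ be the largest principal angle between $\mathcal X_k$ and $\mathcal V$, with $\theta_0<\pi/2$.*

(i) *If $L\sin\theta_0\tan\theta_0<\delta/2$, then all steps are defined and $r_1<\delta/2$. The iterates converge cubically to an invariant subspace on which $A$ has the same eigenvalues, with multiplicities, as on $\mathcal V$.*

(ii) *If $\mathcal V$ is spectral and $L\sin^2\theta_0<d/2$, then all steps are defined and $\mathcal X_k\to\mathcal V$. For all $k\ge0$, the number $\eta_k=r_k\tan\theta_k$ is less than $d/2$, and*

$$\tan\theta_{k+1}\le\frac{\kappa\,\eta_k}{g-\eta_k}\tan\theta_k\le\frac{2\kappa L}{g}\tan^3\theta_k. \tag{5.7}$$

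In (i) the limit can differ from $\mathcal V$. This is unavoidable, because a nonspectral $\mathcal V$ is a limit of other invariant subspaces, all of which are fixed points.

We use two classical upper bounds [8, 9]; see also [7, section VII.2]. If $D$ and $G$ are symmetric, their spectra are at distance at least $\gamma>0$, and $DW-WG=C$, then

$$\|W\|\le\frac{\pi}{2\gamma}\|C\|. \tag{5.8}$$

If one spectrum lies in an interval $[a,b]$ and the other outside $(a-\gamma,b+\gamma)$, then $\pi/2$ can be replaced by $1$.

**Lemma 5.4.** *Let the largest angle $\theta$ between $\mathcal X$ and $\mathcal V$ be at most $\pi/4$, and put $\eta=r\tan\theta$.*

(i) *$\eta\le L\sin^2\theta$, and every Ritz value is within $\eta$ of an eigenvalue of $\Lambda$.*

(ii) *If $\eta<d/2$, then $\mathcal X$ is admissible and (3.3) holds with $\omega=\eta/\cos\theta$. In particular, the step is defined and $r_+\le\eta/\cos\theta$.*

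(iii) *If in addition $\mathcal V$ is spectral, then $\tan\theta_+\le\kappa\eta\tan\theta/(g-\eta)$.*

Bounds of the kind in (i) are known [4, 16]. We include the short proof because its ingredients are needed for (ii).

*Proof.* (i) The bound on $\eta$ follows from Lemma 3.1. Put $C=V^TX$ and $F=\Lambda C-CB=V^TR$. The columns of $R$ are orthogonal to $\mathcal X$, so

$$\sigma_{\min}(C)=\cos\theta,\qquad\|F\|\le r\sin\theta=\eta\cos\theta .$$

If $Bv=\rho v$ and $v\ne0$, then $Cv\ne0$ and

$$\|(\Lambda-\rho I)Cv\|=\|Fv\|\le\eta\|Cv\|. \tag{5.9}$$

Hence $\rho$ is within $\eta$ of an eigenvalue of $\Lambda$.

(ii) By (i) and the definition of $d$, each Ritz value has a unique nearest eigenvalue. Suppose that $Bv=\lambda_iv$, $v\ne0$, and $P_iXv=0$. Then $\lambda_i$ is an eigenvalue of $\Lambda$, and $Cv$ is orthogonal to the corresponding eigenspace. So $\|(\Lambda-\lambda_iI)Cv\|\ge d\|Cv\|$, contradicting (5.9). Thus $\mathcal X$ is admissible.

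The square matrix $Z=V^TZ_\tau$ satisfies $\Lambda Z-Z(B+\tau I)=C$, and $\Lambda C-C(B+\tau I)=F-\tau C$. Put $e=\eta+|\tau|/\cos\theta$. Then $\|F-\tau C\|\le e\cos\theta$, so

$$2e^2CC^T-(F-\tau C)(F-\tau C)^T\succeq e^2\cos^2\theta\,I .$$

For small $\tau\neq0$, Theorem 4.1 with $\gamma=d$ gives $\sigma_{\min}(V^TZ_\tau)\ge\cos\theta/e$. By (3.2),

$$\|Nv\|\le\frac{\eta}{\cos\theta}\|V^TYv\|\quad\text{for all }v. \tag{5.10}$$

This implies (3.3), and Lemma 3.2 applies.

(iii) By (i), the spectra of $B$ and $\Lambda_\perp$ are at distance at least $g-\eta$. When $\kappa=1$, they also satisfy the interval condition following (5.8), with $\gamma=g-\eta$. So in both cases the solution of $\Lambda_\perp W-WB=V_\perp^TX$ satisfies

$$\|W\|\le\frac{\kappa\sin\theta}{g-\eta}.$$

As $N$ commutes with $B$, equation (3.1) and uniqueness give $V_\perp^TY=WN$. By (5.10),

$$\|V_\perp^TYv\|\le\frac{\kappa\eta\tan\theta}{g-\eta}\|V^TYv\|\quad\text{for all }v,$$

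which is the claim. ∎

*Proof of Theorem 5.3.* Since $\delta\le d\le L$, either hypothesis implies $\theta_0<\pi/4$.

(i) Lemma 5.4 gives (3.3) for $\mathcal X_0$ with $\omega\le L\sin\theta_0\tan\theta_0<\delta/2$. By Lemma 3.2, $r_1<\delta/2$ and $\mathcal X_1$ has the type of $\mathcal X_0$.

Join $\mathcal X_0$ to $\mathcal V$ by shrinking all principal angles to zero. By Lemma 5.4(i), the Ritz values along this path stay within $L\sin^2\theta_0<\delta/2$ of the spectrum of $A$. So the type of $\mathcal X_0$ is the multiset of eigenvalues of $\Lambda$. It remains to apply Theorem 5.1 from $\mathcal X_1$.

(ii) Suppose first that $\kappa=1$, and put $\bar\eta=L\sin^2\theta_0<d/2$. If $\theta_k\le\theta_0$, then $\eta_k\le\bar\eta$, and Lemma 5.4 gives

$$\tan\theta_{k+1}\le\frac{\bar\eta}{g-\bar\eta}\tan\theta_k .$$

The factor is less than $1$, so convergence follows by induction.

Suppose now that $\kappa=\pi/2$. Then there are four increasing eigenvalues that belong alternately to $\Lambda$ and $\Lambda_\perp$. Hence $L\ge3g\ge3d$ and $\sin^2\theta_0<1/6$. Whenever $\theta_k\le\pi/4$ and $\eta_k<d/2$, Lemma 5.4 gives

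$$\tan\theta_{k+1}\le\frac\pi2\,\frac{\eta_k}{g-\eta_k}\tan\theta_k,\qquad \eta_{k+1}\le\eta_k\frac{\tan\theta_{k+1}}{\cos\theta_k}. \tag{5.11}$$

For $k=0$ this yields

$$\tan\theta_1<\frac{\pi}{2\sqrt5}<0.703,\qquad\eta_1<\frac d2\cdot\frac\pi{2\sqrt5}\sqrt{\frac65}<0.385\,d .$$

If $\tan\theta_k\le0.703$ and $\eta_k\le0.385\,d$, then (5.11) gives $\tan\theta_{k+1}\le0.99\tan\theta_k$ and $\eta_{k+1}\le0.87\,\eta_k$. So these two bounds persist for all $k\ge1$, and $\theta_k\to0$.

In both cases $\theta_k<\pi/4$ and $\eta_k<d/2\le g/2$ for all $k$. Parts (i) and (iii) of Lemma 5.4 then give (5.7). ∎

## 6. Optimality of the Bounds

### 6.1. The Constants

**Proposition 6.1.**

(i) *For every $A$ and $p$, Algorithm 1.1 has a 2-cycle with $r=\delta/2$.*

(ii) *For every $A$, $p$, and $\varepsilon\in(0,1)$, there is a subspace with $r=\varepsilon\delta/2$ and*

$$\frac{r_+}{r}=\frac{\|R_+\|_F}{\|R\|_F}=\frac{\varepsilon^2}{4-3\varepsilon^2}.$$

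(iii) *If $m=2$ and $\mathcal V$ is the eigenspace of $\lambda_1$, there is a 2-cycle with $L\sin^2\theta=d/2$.*

*Proof.* Take $v_1,v_2$ as in section 2. Let $\mathcal W$ be spanned by $p-1$ orthonormal eigenvectors orthogonal to both, and let

$$\mathcal X=\operatorname{span}(v_1\cos\varphi+v_2\sin\varphi)\oplus\mathcal W.$$

The residual has rank at most one. The iteration fixes $\mathcal W$ and acts on $\varphi$ by (2.1). The choice $\varphi=\pi/4$ gives (i), and the choice $\sin2\varphi=\varepsilon$ gives (ii). For (iii), take $\varphi=\pi/4$ and $\mathcal W\subset\mathcal V$, and note that $L=d$. ∎

Thus the constant $5$ in (5.1) cannot be replaced by any number less than $4$. The ratio of $q(\varepsilon)$ to the value in (ii) tends to $1$ as $\varepsilon\to0$ and as $\varepsilon\to1$. It never exceeds $3/\sqrt5<1.35$, because $9\psi(\varepsilon)-5(4-3\varepsilon^2)=4(3\varepsilon^2-2)^2$.

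### 6.2. The Role of the Internal Gaps

The number $d$ in Theorem 5.3(ii) involves the gaps between eigenvalues inside $\mathcal V$. The next result shows that this dependence is necessary.

**Proposition 6.2.** *Let $\mathcal V$ be spectral. Let $\alpha_1$ be an eigenvalue of $\Lambda$, $\alpha_3$ an eigenvalue of $\Lambda_\perp$, and $\alpha_2$ an eigenvalue of $A$ strictly between them. Then there are initial subspaces, with $\sin^2\theta_0$ arbitrarily close to $(\alpha_2-\alpha_1)/(\alpha_3-\alpha_1)$, from which the GRQI does not converge to $\mathcal V$.*

*Proof.* The algorithm is unchanged when $A$ is replaced by $aA+bI$ with $a\ne0$. We may thus assume $\alpha_1=0$ and $\alpha_2=1<\alpha_3$. Let $v_1,v_2,v_3$ be corresponding unit eigenvectors, and let $h>0$ be small. An eigenvector that lies in one iterate lies in all later ones. It therefore suffices to make $\mathcal X_1$ contain an eigenvector in $\mathcal V_\perp$.

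Suppose that $v_2\in\mathcal V_\perp$. Replace $v_1$, in an orthonormal eigenbasis of $\mathcal V$, by

$$\sqrt{1-h^2}\,(v_1\cos\varphi+v_3\sin\varphi)+hv_2,\qquad \sin^2\varphi=1/\alpha_3.$$

This is a Ritz vector with Ritz value $1$, so $v_2\in\mathcal X_1$. Also $\sin^2\theta_0\to1/\alpha_3$ as $h\to0$.

Suppose instead that $v_2\in\mathcal V$. Put $\rho_1=1/(1+h)$ and $\rho_2=1/(1-h)$, and define $u=\sum_ju_jv_j$ by

$$u_j^2=\frac{(\alpha_j-\rho_1)(\alpha_j-\rho_2)}{\prod_{l\ne j}(\alpha_j-\alpha_l)}>0 .$$

The partial fraction expansion of $(z-\rho_1)(z-\rho_2)/\prod_j(z-\alpha_j)$ shows that $\|u\|=1$ and $u^T(A-\rho_iI)^{-1}u=0$. Hence the plane orthogonal to $u$ in $\operatorname{span}(v_1,v_2,v_3)$ has Ritz values $\rho_i$ and Ritz vectors $(A-\rho_iI)^{-1}u$.

Let $\mathcal X_0$ be the sum of this plane and the orthogonal complement of $v_1,v_2$ in $\mathcal V$. Then $\mathcal X_1$ contains

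$$\rho_i^2(A-\rho_iI)^{-2}u=u_1v_1+h^{-2}u_2v_2+\frac{\rho_i^2}{(\alpha_3-\rho_i)^2}u_3v_3,\qquad i=1,2 .$$

The difference of these two vectors is a nonzero multiple of $v_3$. Finally, $\sin^2\theta_0=1-u_3^2\to1/\alpha_3$ as $h\to0$. ∎

**Example 6.3.** Let $\mathcal V$ be the sum of the eigenspaces of $\lambda_1,\dots,\lambda_j$, where $j<m$. Let $\theta_*$ be the angular radius of the largest open ball about $\mathcal V$ contained in its basin of attraction. Then

$$\frac{d}{2L}\le\sin^2\theta_*\le\frac{d}{\lambda_m-\lambda_j}.$$

The lower bound is Theorem 5.3(ii). For the upper bound, apply Proposition 6.2 to a pair $\alpha_1<\alpha_2$ realizing $d$, with $\alpha_3=\lambda_m$. If $\alpha_2=\lambda_m$, the bound is trivial.

For the matrix $A=\operatorname{diag}(1.01,1,2)$ of [1, Example 5.5], Theorem 5.3(ii) and Proposition 6.2 give $0.0707\le\sin\theta_*\le0.1$. The failing initial subspace exhibited there has $\sin\theta_0\approx0.197$.

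## 7. Comparison with Earlier Results

Theorem 5.1 of [1] rests on the estimate

$$\tan\theta_+\le\sqrt p\;\frac{\|\Lambda\|+\|\Lambda_\perp\|}{g}\tan^3\theta+O(\tan^5\theta),$$

valid for nonsingular steps in an unspecified neighborhood of a spectral $\mathcal V$. By Lemma 3.1, $\eta\le(\|\Lambda\|+\|\Lambda_\perp\|)\tan^2\theta$. Thus (5.7) gives this estimate with $\kappa\le\pi/2$ in place of $\sqrt p$. It does so on an explicit ball, with an explicit remainder, and at singular steps as well. The local theorem in [3, Theorem 5.2], whose proof generalizes that of [15], also requires a spectral target and leaves the neighborhood unspecified. Theorems 5.1 and 5.3(i) above need no spectral assumption.

For $p=1$, convergence from $r_0<\delta/2$ follows from the Parlett–Kahan theorem [14], and regions of convergence are studied in [5, 6, 13]. Our contribution concerns $p>1$. In that case the growth of residuals reported in [1, section 5.2] obstructs Kahan's argument. Theorem 5.1 shows that such growth cannot occur once $r<\delta/2$. We know of no earlier result of this kind for the GRQI. The modified methods of [2] and the quadratically convergent block method of Fattebert [11] are different iterations.

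The classical Sylvester estimates [8, 9] bound the solution from above when the two spectra are separated. Fasi and Hashemi [10] study the conditioning of the solution, including lower bounds on its condition number. Theorem 4.1 bounds the smallest singular value from below, and it is designed for spectra that nearly coincide. Its kernel comes from [12]. We have not seen that kernel combined elsewhere with the double commutator identity used here.

## 8. Conclusion

On the set of subspaces with residual norm less than $\delta/2$, the GRQI behaves like the classical RQI. It never breaks down, its residuals do not increase, and it converges cubically to an invariant subspace whose eigenvalues are those nearest to the initial Ritz values. This holds for all block sizes and multiplicities, and the threshold cannot be raised for any matrix. The basin of a spectral subspace contains the ball $\sin^2\theta<d/(2L)$, and the square-root dependence of this radius on the gaps cannot be improved in general. We make no claim of convergence outside the stated regions.
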